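\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal learning rates and alignment times\\ for spike-timing-dependent Hebbian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dexheimer, Gaudlitz and Schmidt-Hieber showed that a noisy Hebbian spike-timing rule selects the most active input neuron if its learning rate is small enough. We determine how small it has to be and how long the selection takes. For every initialisation, we bound the probability of a wrong selection by an explicit function and, for non-degenerate noise, prove a lower bound of the same form. No constant depends on the number of neurons. With two inputs, initial gap $\Delta$ and error probability $\epsilon$, the admissible learning rate $\alpha$ increases from order $\epsilon\Delta^3$ to the optimal order $\Delta^2/\log(1/\epsilon)$. After a burn-in, whose length we identify up to constants, the error decays at an exponential rate close to $\alpha$, whatever the gap and the dimension. In fixed dimension we also find the law of the selected neuron as $\alpha\to0$, with exact constants.
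\end{abstract}

\section{Introduction}

Under \emph{spike-timing-dependent plasticity (STDP)}, a synapse gains strength when its spike helps to fire the receiving neuron. A stronger synapse is more likely to cause the next spike as well, so the inputs of a neuron compete. Dexheimer, Gaudlitz and Schmidt-Hieber \cite{DGS} model this competition by a Markov chain $\p(k)$ on the probability simplex. Here $p_i(k)$ is the probability that input $i\in\{1,\dots,d\}$ triggers the next output spike. They interpret the chain as noisy gradient descent with a constant learning rate $\alpha$.

Their main result \cite[Theorem 2.2]{DGS} is as follows. Suppose that $p_1(0)$ exceeds all other initial probabilities by $\Delta>0$, and let $Q$ be the noise bound of Subsection \ref{sec:rule}. If
\begin{equation}\label{eq:oldalpha}
\alpha\le\frac{\Delta^2}{16Q^2}\min\Big\{(1-Q\alpha)^3,\ \frac{(4\Delta/d+\Delta^2)\,\epsilon}{256(1-p_1(0))}\Big\},
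\end{equation}
then some event $\Theta$ of probability at least $1-\epsilon/2$ satisfies
\begin{equation}\label{eq:oldrate}
\E\big[\|\p(k)-\e_1\|_1\1_\Theta\big]\le2(1-p_1(0))\exp\Big(-\frac{\alpha}{16}\Big(\frac{4\Delta}d+\Delta^2\Big)k\Big),\qquad k\ge0.
\end{equation}
These bounds deteriorate quickly for a neuron with many synapses. If one input fires twice as often as each of the others, they require of order $d^6/\epsilon$ output spikes, up to a logarithm. We show that order $d^2\log(d/\epsilon)$ suffices for any fixed accuracy.

Our results are the following.
\begin{enumerate}
\item \textbf{Optimal learning rate.} We bound the probability of a wrong selection from above and, for non-degenerate noise, from below by the same explicit function of $\p(0)$ and $\alpha$, up to constant factors in its value and in $\alpha$. This gives the order of the largest admissible learning rate for each initialisation separately.
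\item \textbf{Sharp alignment time.} The exponential rate in \eqref{eq:oldrate} is replaced by $(1-5Q^2\alpha)\alpha$, whose leading constant cannot be improved. The number of iterations needed for a given accuracy is determined up to numerical constants.
\item \textbf{Law of the selected neuron.} For fixed $d$ and $\alpha\to0$, the rule selects as if it maximised $\log p_i(0)$ after adding independent Gaussian errors of an explicit variance.
\end{enumerate}

\subsection*{Related literature}

To our knowledge, \eqref{eq:oldalpha}--\eqref{eq:oldrate} is the best previous guarantee for this rule. From \cite{DGS}, which builds on \cite{MHKC}, we take the model and the plan of working on an event where certain martingales stay small.

Logarithmic ratios of probabilities are a standard tool for proving fast convergence of exponential weights to strict equilibria of games \cite{CHM,GVM}. For noisy exponential weights in bimatrix games, Hirota \cite[Remark A.2]{Hir} obtains a failure probability $Ce^{-c/\alpha}$ from a fixed initial state in a certified region. Our concern is the optimal dependence of such bounds on the initial state and the dimension. Imhof \cite{Imh} proves almost sure selection of a vertex for the replicator diffusion in coordination games. Proposition \ref{prop:as} below is an elementary discrete counterpart.

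If the non-triggering spikes are ignored, the rule is a balls-in-bins process with exponential feedback. Such processes are studied through Rubin's embedding into independent clocks \cite{Dav}. For two bins and subexponential feedback, Gaussian limits for the winner appear in \cite{MOS,Oli}, and the probability that the leader loses is studied in \cite{OS}. In the STDP rule every weight is perturbed at every step, so the embedded clocks are no longer independent.

The 3-Majority consensus protocol has the same mean vector field but different noise \cite{BCN,SS}. D'Archivio \cite{DAr} shows that its consensus time is governed, up to logarithmic factors, by the largest initial frequency. The largest coordinate plays a similar role here, and our Lemma \ref{lem:behind} follows the current leader as that paper does. The mixture argument in our lower bound is the second moment method of minimax testing \cite{IS}.

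\subsection{Notation}

\textbf{Vectors and sequences.} We put $[d]=\{1,\dots,d\}$ and write $\e_1,\dots,\e_d$ for the vertices of the simplex. The norms $\|\cdot\|_1$ and $\|\cdot\|$ are the $\ell^1$ and Euclidean norms. Minimum and maximum are $\wedge$ and $\vee$, and $x_-=(-x)\vee0$. The increments of a sequence are $\partial X(k)=X(k+1)-X(k)$.

\textbf{Initialisation.} Throughout, $d\ge2$ and $\q=\p(0)$. The inputs are labelled so that $q_1\ge\dots\ge q_d>0$, and
\[
\Delta=q_1-q_2,\qquad r_j=q_j/q_1,\qquad g_j=\log(q_1/q_j).
\]

\subsection{The learning rule}\label{sec:rule}

We use the model of \cite{DGS}, where its biological derivation can be found. Input $i$ has firing rate $\lambda_i>0$ and weight $w_i(k)>0$, and $p_i(k)$ is proportional to $\lambda_iw_i(k)$. The weights evolve by $w_i(k+1)=w_i(k)(1+\alpha Y_i(k))$, so that
\begin{equation}\label{eq:rule}
p_i(k+1)=p_i(k)\,\frac{1+\alpha Y_i(k)}{1+\alpha\,\p(k)^\top\mathbf Y(k)},\qquad \mathbf Y(k)=\mathbf B(k)+\mathbf Z(k).
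\end{equation}
Let $\F_k$ be generated by $\mathbf B(l),\mathbf Z(l)$ for $l<k$. Given $\F_k$, the vector $\mathbf B(k)$ equals $\e_i$ with probability $p_i(k)$. The vector $\mathbf Z(k)$ accounts for the non-triggering spikes and is independent of $(\F_k,\mathbf B(k))$. Its coordinates are independent copies of a variable $Z$ with
\[
\E Z=0,\qquad \E Z^2=\sigma^2,\qquad |Z|\le Q-1,
\]
where $Q>1$. We always assume $0<\alpha<1/(Q-1)$, which keeps the weights positive. If the initial weights are equal, input $1$ has the highest firing rate.

\section{Representation in logarithmic coordinates}

Taking logarithms separates signal and noise without a remainder term. Put
\[
\mu=\E\log(1+\alpha Z),\qquad \gamma=\E\log\Big(1+\frac{\alpha}{1+\alpha Z}\Big)>0.
\]
Since $B_i(k)\in\{0,1\}$, the variables $\xi_i(k)=\log(1+\alpha Y_i(k))-\mu-\gamma p_i(k)$ are bounded martingale differences. With
\[
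R_i(k)=\gamma\sum_{l<k}p_i(l),\qquad N_i(k)=\sum_{l<k}\xi_i(l),
\]
iteration of \eqref{eq:rule} gives
\begin{equation}\label{eq:rep}
p_i(k)=\frac{q_ie^{R_i(k)+N_i(k)}}{\sum_jq_je^{R_j(k)+N_j(k)}},\qquad \sum_{i=1}^dR_i(k)=\gamma k.
\end{equation}
We call $R_i$ the reinforcement received by input $i$. A first consequence is that some input is always selected.

\begin{proposition}\label{prop:as}
For every $\q$ and every $0<\alpha<1/(Q-1)$, there is a random index $W\in[d]$ such that $k^{-1}\log\|\p(k)-\e_W\|_1\to-\gamma$ almost surely.
\end{proposition}

It remains to find out when $W=1$, and how long it takes until this decay sets in.

\subsection{Linear convergence at the optimal rate}\label{sec:upper}

The answers are expressed through two functions of the initialisation,
\begin{equation}\label{eq:FT}
F(a)=(1-q_1)^{1/a}+\sum_{j=2}^d\exp\Big(-\frac{q_1g_j^2}{a}\Big),\qquad T=1+\sum_{j=2}^d\log\frac{q_1}{q_1-q_j}.
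\end{equation}
The first term of $F$ corresponds to the leader fading away, and the term with index $j$ to input $j$ overtaking it. From $r\le\log\frac1{1-r}\le r(1+\log\frac1{1-r})$ for $r\in(0,1)$ we get
\begin{equation}\label{eq:Tbounds}
\frac1{q_1}\le T\le\frac1{q_1}\log\frac{eq_1}{\Delta}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Delta>0$ and $0<\alpha\le1/(5000Q^2)$. There is an event $\Theta$ with
\[
\P(\Theta)\ge1-6F(5000Q^2\alpha)
\]
that has the following properties.
\begin{enumerate}[(a)]
\item For all $k\ge0$,
\[
\E\big[\|\p(k)-\e_1\|_1\1_\Theta\big]\le2(1-q_1)\exp\big(27T-(1-5Q^2\alpha)\,\alpha k\big).
\]
\item On $\Theta$, we have $\|\p(k)-\e_1\|_1\le2\exp(27T-0.9\,\alpha k)$ for all $k\ge0$.
\item On $\Theta$, if $\|\p(k)-\e_1\|_1\le\delta\le(1-q_1)^2/100$, then $k\ge(T+\log(1/\delta))/(14\alpha)$.
\end{enumerate}
\end{theorem}

By (b) and (c), the time needed on $\Theta$ to reach a small accuracy $\delta$ lies between $1/14$ and $30$ times $(T+\log(1/\delta))/\alpha$. If $\P(\Theta)>0$, Proposition \ref{prop:as} and Fatou's lemma exclude any exponential rate above $\gamma$ in (a), and $\gamma/\alpha\to1$ as $\alpha\to0$.

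The proof, given in Appendix \ref{app:upper}, has four steps.
\begin{enumerate}
\item We confine each martingale $N_j$ between two straight lines. The smaller $q_j$ is, the more room $N_j$ is given.
\item These individual bounds do not control the total mass of the many weak inputs. We therefore also confine one weighted average of the $e^{N_j}$. This removes the dimension from the estimates.
\item On the resulting event, a deterministic induction shows that the noise changes each ratio $\log(p_1/p_j)$ by at most a fixed fraction of its predictable part.
\item It follows that inputs $2,\dots,d$ together receive reinforcement at most $13T$ over all time. By \eqref{eq:rep}, input $1$ receives the remainder of $\gamma k$, which gives the rate.
\end{enumerate}

\subsection{A matching lower bound and the critical learning rate}\label{sec:lower}

The function $F$ cannot be improved, provided that the noise is able to depress the leading synapse. For $Z$ uniform on $[-1,1]$, as in the simulations of \cite{DGS}, the expectation in the next theorem equals $(1-q_1)/6$. If $\P(Z<-1)>0$, it is bounded away from zero uniformly in $\q$.

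\begin{theorem}\label{thm:lower}
Assume $\E[(Y_1(0))_-^2]\ge\nu_0$ for some $\nu_0\in(0,1]$. There is a constant $c>0$, depending only on $Q$ and $\nu_0$, such that for all $0<\alpha\le1/(5000Q^2)$,
\[
c\,\big(1\wedge F(c\alpha)\big)\le\P(W\ne1)\le6F(5000Q^2\alpha).
\]
\end{theorem}

Solving for the learning rate leads to
\[
\alpha_*(\epsilon)=\min\Big\{1,\ \frac{\log(1/(1-q_1))}{\log(1/\epsilon)},\ \min_{2\le j\le d}\frac{q_1\log^2(q_1/q_j)}{\log(j/\epsilon)}\Big\}.
\]

\begin{corollary}\label{cor:rate}
Let $\Delta>0$ and $\epsilon,\delta\in(0,1/2]$.
\begin{enumerate}[(a)]
\item If $\alpha\le\alpha_*(\epsilon)/(20000Q^2)$, then with probability at least $1-\epsilon$,
\[
\|\p(k)-\e_1\|_1\le\delta\quad\text{simultaneously for all }k\ge\frac{30}{\alpha}\Big(T+\log\frac1\delta\Big).
\]
\item In the setting of Theorem \ref{thm:lower}, if $\epsilon<c^2/2$ and $2\alpha_*(\epsilon)/c\le\alpha\le1/(5000Q^2)$, then $\P(W\ne1)>\epsilon$.
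\item We always have $\displaystyle\alpha_*(\epsilon)\ge\frac{\Delta^2}{q_1\log(e/(q_1\epsilon))}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Up to a numerical constant, the condition in (a) is never more restrictive than \eqref{eq:oldalpha}. For $q_1\le3/4$, condition \eqref{eq:oldalpha} forces $Q^2\alpha\lesssim\epsilon q_1\Delta^3$, which is below the bound in (c). For $q_1>3/4$ it forces $Q^2\alpha\lesssim1\wedge\frac{\epsilon}{1-q_1}$. In that case $g_j\gtrsim\log(1/q_j)\ge\log j\vee\log\frac1{1-q_1}$, so $\alpha_*(\epsilon)$ is of the larger order $1\wedge\frac{\log(1-q_1)}{\log\epsilon}$. The table compares orders of magnitude for fixed $Q$. The second example starts from equal weights.
\begin{center}
\begin{tabular}{llll}
\toprule
Example & Result & Learning rate & Iterations\\
\midrule
$d=2$, $\Delta\le\frac12$ & \cite{DGS} & $\epsilon\Delta^3$ & $\epsilon^{-1}\Delta^{-4}\log\frac1{\epsilon\delta}$\\[2pt]
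 & Corollary \ref{cor:rate} & $\Delta^2/\log\frac1\epsilon$ & $\Delta^{-2}\log\frac1\epsilon\,\log\frac1{\Delta\delta}$\\
\midrule
$\boldsymbol\lambda=(2,1,\dots,1)$ & \cite{DGS} & $\epsilon d^{-4}$ & $\epsilon^{-1}d^6\log\frac1{\epsilon\delta}$\\[2pt]
 & Corollary \ref{cor:rate} & $1/(d\log\frac d\epsilon)$ & $d\,(d+\log\frac1\delta)\log\frac d\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\subsection{The law of the selected neuron}\label{sec:gauss}

In fixed dimension, selection becomes unreliable when the gap is of order $\sqrt\alpha$. This transition can be described exactly. Let
\[
V(\q)=\frac12+\sigma^2\sum_{j=1}^d\int_0^1\frac{r_j(1-x)^2}{1-r_jx}\,dx.
\]
The integrand lies between $r_j(1-x)^2$ and $r_j(1-x)$, so $V(\q)-\frac12$ lies between $\sigma^2/(3q_1)$ and $\sigma^2/(2q_1)$.

\begin{theorem}\label{thm:gauss}
Fix $d$ and the law of $Z$, and let $\zeta_1,\dots,\zeta_d$ be independent standard normal variables. As $\alpha\to0$,
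\[
\sup_{\q}\,\max_{i\in[d]}\Big|\P(W=i)-\P\Big(\argmax_{j\in[d]}\big\{\log q_j+\sqrt{\alpha V(\q)}\,\zeta_j\big\}=i\Big)\Big|\to0.
\]
\end{theorem}

For example, if $d=2$ and $\Delta/\sqrt\alpha\to x$, then $\P(W=2)\to\P(\zeta_1>2x/\sqrt{1+2\sigma^2})$.

\section{Discussion and limitations}

\textbf{Constants.} The numerical constants in Theorem \ref{thm:main} are not optimised. The two sides of Theorem \ref{thm:lower} differ by a constant factor in the exponents. Theorem \ref{thm:gauss} gives the exact constant, but only in fixed dimension and for error probabilities that do not tend to zero.

\textbf{Degenerate noise.} Theorems \ref{thm:main} and \ref{thm:gauss} allow every bounded centred $Z$, including $Z=0$. The constant in Theorem \ref{thm:lower} degenerates as $\nu_0\to0$, and we do not claim that $F$ is optimal in that limit.

\textbf{The model.} Our results concern the recursion \eqref{eq:rule}. They do not address the approximations by which it is derived from a spiking network, or the variants in \cite{DGS} with correlated inputs or time-dependent firing rates.

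\appendix
\section{Technical Appendix}

Write $s=\alpha Q^2$. For $j\in[d]$ put
\[
G_j(k)=\log\frac{p_1(k)}{p_j(k)},\qquad D_j(k)=g_j+R_1(k)-R_j(k).
\]
By \eqref{eq:rep},
\begin{equation}\label{eq:GD}
G_j=D_j+N_1-N_j,\qquad \partial D_j=(1-e^{-G_j})\,\partial R_1=(e^{G_j}-1)\,\partial R_j.
\end{equation}
We use the classical line-crossing inequality, see for example \cite{HRMS}. Let $x,b,v>0$, and let $M$ be adapted with $M(0)=0$ and $\E[e^{\theta\partial M(k)}\mid\F_k]\le e^{\theta^2v\gamma}$ for $\theta=b/v$ and all $k$. Then
\begin{equation}\label{eq:line}
\P\big(M(k)\ge x+b\gamma k\text{ for some }k\big)\le e^{-xb/v}.
\end{equation}
This is Ville's maximal inequality for the nonnegative supermartingale $e^{\theta(M(k)-b\gamma k)}$.

\begin{proof}[Proof of Proposition \ref{prop:as}]
The $\xi_j(k)$ are bounded uniformly in the initial state. By Hoeffding's lemma and \eqref{eq:line}, there is a constant $K$ with $de^{-K/2}\le1/4$ such that, from any initial state, the event
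\[
\{|N_j(k)|\le K/4+\gamma k/8\text{ for all }j,k\}
\]
has probability at least $1/2$. Suppose that $g_2\ge K$. On this event, $G_j(k)\ge K/2+\gamma k/4$ for all $j\ge2$ and all $k$. Indeed, if this holds before time $k$, then $p_1\ge3/4$ before time $k$, so $D_j(k)\ge K+\gamma k/2$ and \eqref{eq:GD} gives the claim at time $k$. Hence $\p(k)\to\e_1$ with probability at least $1/2$.

Now take any state, with largest coordinate $p_J$. With probability at least $d^{-2}$ we have $\mathbf B=\e_J$ and $Z_J=\max_iZ_i$. Such a step increases every $\log(p_J/p_i)$, $i\ne J$, by at least $\log(1+\alpha/(1+\alpha Q))$. A bounded number of consecutive such steps makes all these logarithms at least $K$. The conditional probability, given $\F_k$, of convergence to a vertex is therefore bounded below by a positive constant. By L\'evy's zero--one law, $\p(k)$ converges almost surely to a vertex $\e_W$.

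Finally, $R_W(k)/k\to\gamma$, $R_j(k)/k\to0$ for $j\ne W$, and $N_j(k)/k\to0$ almost surely for all $j$. The rate follows from \eqref{eq:rep}.
\end{proof}

From now on $s\le1/5000$. The function $z\mapsto\log(1+\frac{\alpha}{1+\alpha z})=\int_0^1\frac{\alpha\,du}{1+\alpha z+\alpha u}$ is convex, so $\log(1+\alpha)\le\gamma\le\alpha/(1-\alpha Q)$. In particular,
\begin{equation}\label{eq:gamma}
(1-s)\alpha\le\gamma\le1.01\alpha.
\end{equation}
For $|y|\le Q$, the values $\log(1+\alpha y)$ lie in an interval of length $2.1\alpha Q$. Hoeffding's lemma and the Cauchy--Schwarz inequality thus give, for all real $\theta$ and $i,j\in[d]$,
\begin{equation}\label{eq:mgf}
\E[e^{\theta\xi_i(k)}\mid\F_k]\le e^{\theta^2s\gamma},\qquad \E[e^{\theta(\xi_i(k)-\xi_j(k))}\mid\F_k]\le e^{4\theta^2s\gamma}.
\end{equation}

\subsection{Proofs for Subsection \ref{sec:upper}}\label{app:upper}

Assume $\Delta>0$. Let $m\ge1$ be the number of indices $j\in[d]$ with $g_j\le1$. Each of them has $q_j\ge q_1/e$, so $mq_1\le3$. Define the averaged noise of the competitors by
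\[
N_0(k)=\log\sum_{j=2}^d\frac{q_j}{1-q_1}e^{N_j(k)}.
\]
We choose intercepts and slopes
\begin{align*}
x_0&=\frac1{q_1}\log\frac1{1-q_1},& x_1&=x_0\wedge g_2,& x_j&=g_j,\\
b_0&=q_1,& b_1&=q_1(1\wedge g_2),& b_j&=(q_1g_j)\wedge\frac3m\qquad(j\ge2),
\end{align*}
and set
\[
\Theta=\Big\{|N_j(k)|\le\frac{x_j+b_j\gamma k}{40}\ \text{ for all }0\le j\le d\text{ and }k\ge0\Big\}.
\]
Since $x_1\le x_j$ and $b_1\le b_j$ for all $j$, on $\Theta$ we have
\begin{equation}\label{eq:diff}
|N_j(k)-N_1(k)|\le(x_j+b_j\gamma k)/20,\qquad 0\le j\le d.
\end{equation}
We also record that
\begin{equation}\label{eq:x0}
1\le x_0\le1+\log\frac1{1-q_1},\qquad x_0\le3g_j\quad\text{for }j>m.
\end{equation}
The first part is the inequality preceding \eqref{eq:Tbounds}. The second follows from it and from $1/(1-q_1)\le1+e^{g_j}\le e^{2g_j}$.

\begin{lemma}\label{lem:prob}
With $a=5000s$, we have $\P(\Theta^c)\le6F(a)$.
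\end{lemma}

\begin{proof}
If $q_1<a/3$, then $q_1<1/3$ and $F(a)\ge e^{-3q_1/(2a)}\ge e^{-1/2}$, so the claim is trivial. Let $q_1\ge a/3$.

We have $e^{\partial N_0(k)}=\sum_{j\ge2}\omega_je^{\xi_j(k)}$ for an $\F_k$-measurable probability vector $\omega$. For $|\theta|\ge1$ the map $x\mapsto x^\theta$ is convex on $(0,\infty)$, so the first bound in \eqref{eq:mgf} also holds for $\partial N_0(k)$. As $b_0/(40s)\ge1$, we may apply \eqref{eq:line} with $v=s$ to all of $\pm N_0,\dots,\pm N_d$. This gives
\[
\P(\Theta^c)\le2\sum_{j=0}^de^{-x_jb_j/(1600s)}\le2\sum_{j=0}^de^{-3x_jb_j/a}.
\]
If $g_2\le1$, then $x_1b_1=q_1g_2^2$. Otherwise $3x_1b_1\ge q_1x_0$ by \eqref{eq:x0}. In both cases the summand $j=1$ is at most $F(a)$. The summand $j=0$ and the summands $j\ge2$ with $b_j=q_1g_j$, which include all $2\le j\le m$, also add up to at most $F(a)$. The remaining ones add up to at most
\[
\Sigma=\sum_{j>m}e^{-Kg_j},\qquad K=\frac9{ma}\ge1.
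\]
Put $g_*=1\vee(x_0/3)$, $y=3/(mq_1)\ge1$ and $u=3q_1g_*/a\ge1$. By \eqref{eq:x0}, $g_j\ge g_*$ for $j>m$, and $(1-q_1)e^{g_*}\le3$. Therefore
\[
\Sigma\le\frac{1-q_1}{q_1}e^{-(K-1)g_*}\le\frac3{q_1}e^{-Kg_*}=mye^{-yu}\le me^{-u}.
\]
Since $u\ge q_1x_0/a$ and $u\ge q_1g_j^2/a$ for $j\le m$, each of the first $m$ terms of $F(a)$ is at least $e^{-u}$. Hence $\Sigma\le F(a)$.
\end{proof}

The next two results are deterministic.

\begin{lemma}\label{lem:boot}
On $\Theta$, for all $k\ge0$,
\[
\text{\rm(i)}\ \ \sum_{j>m}R_j(k)\le\frac7{q_1},\qquad\qquad\text{\rm(ii)}\ \ |G_j(k)-D_j(k)|\le\frac25D_j(k)\quad(j\ge2).
\]
Moreover, each $D_j$ is nondecreasing.
\end{lemma}

\begin{proof}
Both statements hold at time $0$. Assume that they hold at all times $l<k$, and let $j\ge2$. By (ii), $G_j(l)\ge\frac35D_j(l)\ge0$ for $l<k$. By \eqref{eq:GD}, $D_j$ is then nondecreasing up to time $k$. So $R_j\le R_1$ up to time $k$, and $G_j(l)\ge g_j/2$ for $l<k$. Since $1-e^{-g/2}\ge\frac38(1\wedge g)$ for $g\ge0$, we obtain
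\begin{equation}\label{eq:Dlow}
D_j(l)\ge g_j+\tfrac38(1\wedge g_j)R_1(l),\qquad l\le k.
\end{equation}
At every time $l\le k$ at which (i) holds, the second identity in \eqref{eq:rep} gives
\begin{equation}\label{eq:clock}
\gamma l\le mR_1(l)+7/q_1,\qquad\text{hence}\qquad q_1\gamma l\le3R_1(l)+7.
\end{equation}
For $l<k$, we combine \eqref{eq:diff}--\eqref{eq:clock} to get
\[
\sum_{j>m}e^{-G_j(l)}\le\frac{1-q_1}{q_1}e^{N_0(l)-N_1(l)-3R_1(l)/8}\le\frac1{q_1}e^{(1+q_1\gamma l)/20-3R_1(l)/8}\le\frac{e^{2/5}}{q_1}e^{-9R_1(l)/40}.
\]
Multiply by $\partial R_1(l)$, which is at most $\gamma$, and sum over $l<k$. Comparison with an integral yields
\[
\sum_{j>m}R_j(k)\le\frac{e^{2/5+\gamma}}{q_1}\int_0^\infty e^{-9x/40}\,dx\le\frac7{q_1}.
\]
This is (i) at time $k$, so \eqref{eq:clock} holds at time $k$. Using $mb_j\le3(1\wedge g_j)$, $b_j\le q_1g_j$ and \eqref{eq:Dlow},
\[
|G_j(k)-D_j(k)|\le\frac{g_j+b_j\gamma k}{20}\le\frac{8g_j+3(1\wedge g_j)R_1(k)}{20}\le\frac25D_j(k).\qedhere
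\]
\end{proof}

\begin{proposition}\label{prop:regret}
On $\Theta$, we have $\sum_{j\ge2}R_j(k)\le13T$ for all $k$.
\end{proposition}

\begin{proof}
Let $2\le j\le m$. By Lemma \ref{lem:boot}, $\partial D_j\le\gamma G_j\le D_j/5$, so $G_j(l)\ge\frac35D_j(l)\ge\frac12D_j(l+1)$. The last identity in \eqref{eq:GD} gives
\[
R_j(k)\le\sum_{l<k}\frac{\partial D_j(l)}{e^{D_j(l+1)/2}-1}\le\int_{g_j}^\infty\frac{dx}{e^{x/2}-1}=2\log\frac{1+\sqrt{r_j}}{1-r_j}\le6\log\frac1{1-r_j},
\]
where the last step uses $r_j\ge1/e$. These indices contribute at most $6T$. The others contribute at most $7/q_1\le7T$, by Lemma \ref{lem:boot} and \eqref{eq:Tbounds}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on $\P(\Theta)$ is Lemma \ref{lem:prob}. We have $\|\p-\e_1\|_1=2(1-p_1)$ and
\begin{equation}\label{eq:odds}
\frac{1-p_1}{p_1}=\sum_{j\ge2}r_je^{R_j-R_1+N_j-N_1}.
\end{equation}

\emph{Parts (a) and (b).} On $\Theta$, Proposition \ref{prop:regret} and \eqref{eq:rep} give $R_j(k)-R_1(k)\le26T-\gamma k$ for $j\ge2$. Since $1/q_1\le T\le e^{T-1}$,
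\[
\|\p(k)-\e_1\|_1\1_\Theta\le2(1-q_1)\,e^{27T-1-\gamma k}\,e^{N_0(k)-N_1(k)}.
\]
The last factor is a fixed convex combination of the $e^{N_j(k)-N_1(k)}$, so its expectation is at most $e^{4s\gamma k}$ by \eqref{eq:mgf}. As $(1-4s)\gamma\ge(1-5s)\alpha$, this proves (a). On $\Theta$, \eqref{eq:diff} and \eqref{eq:x0} give $(1-q_1)e^{N_0(k)-N_1(k)}\le e^{(1+\gamma k)/20}$. As $0.95\gamma\ge0.9\alpha$, this proves (b).

\emph{Part (c).} Put $t=\gamma k$. From \eqref{eq:odds}, $R_j\ge0$, \eqref{eq:diff} and \eqref{eq:x0},
\begin{equation}\label{eq:oddslow}
\frac{1-p_1(l)}{p_1(l)}\ge\frac{(1-q_1)^{1.05}}{q_1}\exp\Big(-R_1(l)-\frac{1+q_1\gamma l}{20}\Big),\qquad l\ge0.
\end{equation}
At $l=k$ the left side is at most $\delta$. With $R_1(k)\le t$ and $1-q_1\ge10\sqrt\delta$, we find $\delta\ge\delta^{0.525}e^{-1.05t}$. Thus
\[
t\ge0.45\log(1/\delta)\ge2.
\]
Next suppose that $q_1t<1/5$. Then $q_1<1/10$, and \eqref{eq:oddslow} gives $p_1(l)\le1.2q_1e^{R_1(l)}$ for $l\le k$. By induction, $R_1(l)\le1.2e\,q_1t\le1$ for $l\le k$. This gives $p_1(k)<1/2$, a contradiction. Hence $1/q_1\le5t$.

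For $2\le j\le m$ we have $G_j\le1.4D_j$, and so $e^{-1.4D_j(k)}\le p_j(k)/p_1(k)\le0.01$. By \eqref{eq:GD} and $1-r^{1.4}\le1.4(1-r)$,
\[
1.4R_j(k)\ge\int_{g_j}^{D_j(k)}\frac{1.4\,dx}{e^{1.4x}-1}\ge\log\frac{0.99}{1.4(1-r_j)}\ge\log\frac1{1-r_j}-r_j,
\]
where the last step uses $r_j\ge1/e$. For $j>m$ we have $\log\frac1{1-r_j}\le2r_j$. Summing over $j$ gives $T\le1.4t+2/q_1\le11.4t$. Altogether, $T+\log(1/\delta)\le13.7\gamma k\le14\alpha k$.
\end{proof}

\subsection{Proofs for Subsection \ref{sec:lower}}

The conditional expectation of $(Y_1)_-^2$ given $p_1=p$ is
\[
\nu(p)=(1-p)\E Z_-^2+p\,\E(1+Z)_-^2.
\]
This function is affine, nonnegative and nonincreasing on $[0,1]$. Under the assumption of Theorem \ref{thm:lower}, $\sigma^2\ge\nu(0)\ge\nu(q_1)\ge\nu_0$. Write
\[
p_*(k)=\max_jp_j(k),\qquad H(k)=\log\frac{p_*(k)}{p_1(k)}.
\]
The first two lemmas will be applied at stopping times, so in them the starting vector need not be ordered. The first produces the term $(1-q_1)^{1/a}$ of $F$.

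\begin{lemma}\label{lem:fade}
If $\nu(p_1(0))\ge v>0$, then $\P(W\ne1)\ge\frac12(1-p_1(0))^{18/(\alpha v)}$.
\end{lemma}

\begin{proof}
Let $\theta=18/(\alpha v)$, which is at least $1$ because $v\le Q^2$. Let $\tau$ be the first time at which $p_1>(1+p_1(0))/2$. Before $\tau$ we have $\nu(p_1)\ge v/2$. Consider one step before $\tau$, with expectations conditional on the past. Put $\omega_j=p_j/(1-p_1)$ for $j\ge2$, and
\[
\bar Y=\sum_{j\ge2}\omega_jY_j,\qquad \bar Z=\sum_{j\ge2}\omega_jZ_j,\qquad X=\frac{1+\alpha Y_1}{1+\alpha\bar Y}-1.
\]
By \eqref{eq:rule}, the step multiplies $1-p_1$ by $(1+p_1X)^{-1}\ge e^{-p_1X}$.

We have $\E\bar Y=(1-p_1)\|\omega\|^2$ and $\E\bar Y^2\le(1+\sigma^2)\|\omega\|^2\le Q^2\|\omega\|^2$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
\[
\E(1+\alpha\bar Y)^{-1}\le1-\alpha\|\omega\|^2(1-p_1-2s)\le1+\alpha p_1.
\]
As $Z_1$ is centred and independent of $\bar Y$, it follows that
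\[
\E X\le\alpha p_1+\alpha\E\big[B_1/(1+\alpha\bar Y)\big]\le3\alpha p_1.
\]
Moreover $\bar Y\ge\bar Z$, and $\bar Z$ is centred and independent of $Y_1$. By Jensen's inequality,
\[
\E X_-^2\ge\tfrac23\alpha^2\,\E(Y_1-\bar Z)_-^2\ge\tfrac23\alpha^2\nu(p_1)\ge\alpha^2v/3.
\]
The inequality $e^{-y}\ge1-y+y_-^2/2$ holds for all real $y$, so
\[
\E e^{-\theta p_1X}\ge1-3\theta\alpha p_1^2+\theta^2\alpha^2vp_1^2/6=1.
\]
Thus $(1-p_1(k\wedge\tau))^\theta$ is a bounded submartingale. Letting $k\to\infty$ gives
\[
(1-p_1(0))^\theta\le2^{-\theta}(1-p_1(0))^\theta+\P(\tau=\infty).
\]
On $\{\tau=\infty\}$ we have $W\ne1$.
\end{proof}

The second lemma shows that an input which has fallen slightly behind loses with probability bounded away from zero.

\begin{lemma}\label{lem:behind}
Let $\nu(0)\ge\nu_0$, $C_0=400e^9$ and $h\in(0,1]$. If $H(0)\ge h$ and $p_*(0)h^2\ge C_0s$, then $\P(W\ne1)\ge c_0:=\frac14e^{-108Q^2/\nu_0}$.
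\end{lemma}

\begin{proof}
Let $J=J(k)$ be the smallest index with $p_J(k)=p_*(k)$. Then
\[
\frac{p_*(k)}{p_*(k+1)}\le\frac{p_J(k)}{p_J(k+1)}\le\sum_jp_j(k)e^{\xi_j(k)-\xi_J(k)}.
\]
By \eqref{eq:mgf}, $e^{-4s\gamma k}/p_*(k)$ is a supermartingale. Put $n=\lceil1/(s\gamma)\rceil$ and $\rho=p_*(0)/(4e^9)$, so that $8s\gamma n\le9$ and $\rho h^2\ge100s$. By Ville's inequality, with probability at least $3/4$ we have $p_*(k)\ge\rho$ for all $k\le2n$.

Next define
\[
A(k)=h+\gamma\sum_{l<k}\big(p_*(l)-p_1(l)\big),\qquad M(k)=\sum_{l<k}\big(\xi_1(l)-\xi_{J(l)}(l)\big).
\]
From $p_*(k+1)\ge p_{J(k)}(k+1)$ we get $H\ge A-M$. By \eqref{eq:line} and \eqref{eq:mgf}, the bound $M(k)\le\frac12(h+\rho h\gamma k/3)$ holds for all $k$, except with probability at most $e^{-\rho h^2/(48s)}\le1/4$.

Work on the intersection of these two events, which has probability at least $1/2$. If $k\le2n$ and $H(k)\ge h/2$, then $p_*(k)-p_1(k)\ge\rho(1-e^{-h/2})\ge\rho h/3$. Induction therefore gives
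\[
A(k)\ge h+\rho h\gamma k/3,\qquad H(k)\ge A(k)/2,\qquad k\le2n.
\]
In particular $A(n)\ge\rho h/(3s)\ge2$. Since $\partial A\le1$,
\[
\gamma\sum_{k=n}^{2n-1}p_1(k)=\sum_{k=n}^{2n-1}\frac{\partial A(k)}{e^{H(k)}-1}\le\int_1^\infty\frac{dx}{e^{x/2}-1}\le2.
\]
So $p_1(k)\le2/(\gamma n)\le2s$ for some $k$.

We have shown that $p_1$ enters $(0,2s]$ with probability at least $1/2$. At the entrance time, $\nu(p_1)\ge\nu_0/2$. By Lemma \ref{lem:fade} and the strong Markov property,
\[
\P(W\ne1)\ge\tfrac14(1-2s)^{36/(\alpha\nu_0)}\ge c_0.\qedhere
\]
\end{proof}

We return to the ordered starting vector $\q$ and the assumptions of Theorem \ref{thm:lower}. Put
\[
\kappa=\frac{\nu_0}{200Q^2},\qquad h=\sqrt{eC_0s/q_1},\qquad I=\{i\ge2:q_1g_i\le\kappa\}.
\]

\begin{lemma}\label{lem:overtake}
If $h\le\kappa$, then, with $c_1>0$ depending only on $Q$ and $\nu_0$,
\[
\P(W\ne1)\ge c_1\Big(1\wedge\sum_{i\in I}\exp\Big(-\frac{500q_1g_i^2}{\alpha\nu_0}\Big)\Big).
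\]
\end{lemma}

\begin{proof}
We may assume $I\ne\emptyset$. Note that $s/q_1\le h^2/16\le1/16$. Let $n=\lfloor1/(40\alpha q_1)\rfloor\ge1/(41\alpha q_1)$, let $\tau$ be the first time at which $H\ge h$, and let
\[
\mathcal A=\{\tau\le n,\ p_*(\tau)\ge q_1/e\}.
\]
Lemma \ref{lem:behind}, applied at time $\tau$, gives $\P(W\ne1)\ge c_0\P(\mathcal A)$.

\emph{Tilting one input.} For $i\in I$ put
\[
\beta_i=\frac{100q_1(g_i+h)}{\sigma^2}\le\frac1{Q^2},\qquad L_i=\prod_{k<n}\big(1+\beta_iZ_i(k)\big),\qquad d\P_i=L_i\,d\P.
\]
Under $\P_i$, each $Z_i(k)$ with $k<n$ has density $1+\beta_iz$ with respect to its original law, and mean $\beta_i\sigma^2\le1$. The rest of the dynamics is unchanged. We show that $\P_i(\mathcal A)\ge1/2$.

By \eqref{eq:rule} and $-y^2\le\log(1+y)-y\le0$ for $|y|\le1/2$, we have for $k<n$
\begin{equation}\label{eq:drift1}
\big|\E_i[\partial\log p_1\mid\F_k]\big|\le\alpha\big|p_1-\|\p\|^2-\beta_i\sigma^2p_i\big|+\alpha s\le\alpha(2p_*+s).
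\end{equation}
For $b\in\{0,1\}$, the mean value theorem and $\E Z=0$ give $\E[Z\log(1+\alpha b+\alpha Z)]\ge0.99\alpha\sigma^2$. Hence
\begin{equation}\label{eq:drift2}
\E_i[\partial G_i\mid\F_k]\le\gamma(p_1-p_i)-0.99\alpha\beta_i\sigma^2\le\gamma p_1(G_i\vee0)-99\alpha q_1(g_i+h).
\end{equation}
The increments of $\log p_1$ and $G_i$ are bounded in absolute value by $2.1\alpha Q$. Under $\P_i$, their martingale parts therefore have variance at most $5\alpha sn\le s/q_1$ at time $n$. By Doob's inequality, with $\P_i$-probability at least $1/2$ these martingales stay within $1/2$ and $h$ of zero, respectively, up to time $n$. Work on this event.

As long as $k<n\wedge\tau$ and $p_1(k)\le eq_1$, we have $p_*(k)\le e^2q_1$, so \eqref{eq:drift1} is at most $16\alpha q_1$. Since $16\alpha q_1n\le2/5$, induction gives $|\log(p_1(k)/q_1)|\le1$ for all $k\le n\wedge\tau$. Suppose that $\tau>n$, and let $\bar G=\max_{k\le n}G_i(k)\ge0$. By \eqref{eq:drift2} and $e\gamma q_1n\le1/10$,
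\[
G_i(k)\le g_i+h+\bar G/10-99\alpha q_1(g_i+h)k,\qquad k\le n.
\]
Thus $\bar G\le\frac{10}9(g_i+h)$, and $G_i(n)\le(\frac{10}9-\frac{99}{41})(g_i+h)\le-h$. Then $H(n)\ge h$, which contradicts $\tau>n$. So $\mathcal A$ occurs, and $\P_i(\mathcal A)\ge1/2$.

\emph{Mixing the tilts.} Let $\pi_i=1/\E L_i^2$, $S=\sum_{i\in I}\pi_i$ and $L=\sum_{i\in I}\pi_iL_i$. Under $\P$ the $L_i$ are independent with mean one, so $\E L^2\le S^2+S$. Also $\E[L\1_{\mathcal A}]\ge S/2$. By the Cauchy--Schwarz inequality,
\[
\P(\mathcal A)\ge\frac{S}{4(1+S)}\ge\frac{1\wedge S}8.
\]
Finally,
\[
\pi_i=(1+\beta_i^2\sigma^2)^{-n}\ge\exp\Big(-\frac{500q_1(g_i^2+h^2)}{\alpha\nu_0}\Big),
\]
and $q_1h^2/\alpha=eC_0Q^2$ depends only on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound follows from Theorem \ref{thm:main}(b) if $\Delta>0$, and is trivial if $\Delta=0$. For the lower bound write $P=\P(W\ne1)$ and $\theta=18/(\alpha\nu_0)\ge1$, and take $c\le\kappa^2\nu_0/36$. We split $F(c\alpha)$ into three parts.

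The first term is at most $(1-q_1)^\theta$, which is at most $2P$ by Lemma \ref{lem:fade}.

For $j\ge2$ outside $I$ we have $\log(1/q_j)\le g_j+1/q_1\le2g_j/\kappa$. Hence $q_1g_j^2\ge\kappa g_j\ge\frac12\kappa^2\log(1/q_j)$. These indices contribute at most $\sum_{j\ge2}q_j^\theta\le(1-q_1)^\theta\le2P$.

Let $F_I$ be the contribution of $I$. If $h\le\kappa$, then $1\wedge F_I\le P/c_1$ by Lemma \ref{lem:overtake}, since $c\le\nu_0/500$. Suppose that $h>\kappa$ and $I\ne\emptyset$. Then $q_1\le3/4$, because otherwise $q_1g_j>3/4$ for all $j\ge2$. Also $q_1/\alpha<eC_0Q^2/\kappa^2$. Lemma \ref{lem:fade} gives
\[
P\ge\tfrac12e^{-2\theta q_1}\ge\tfrac12\exp\big(-36eC_0Q^2/(\kappa^2\nu_0)\big).
\]
In all cases, $1\wedge F(c\alpha)\le CP$ with $C$ depending only on $Q$ and $\nu_0$. It remains to decrease $c$ so that $c\le1/C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
(a) The function $F$ is increasing, and $6F(\alpha_*/4)\le6\epsilon^4\sum_{j\ge1}j^{-4}\le\epsilon$. Apply Theorem \ref{thm:main}(b).

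(b) As $c\le1$, the assumption implies $\alpha_*<1$. If the minimum defining $\alpha_*$ is attained by its second entry, then $F(2\alpha_*)\ge\sqrt\epsilon$. If it is attained at the index $j$, then $g_2\le\dots\le g_j$ gives $F(2\alpha_*)\ge(j-1)\sqrt{\epsilon/j}\ge\sqrt{\epsilon/2}$. By Theorem \ref{thm:lower}, $\P(W\ne1)\ge c\sqrt{\epsilon/2}>\epsilon$.

(c) Put $\ell=\log(1/(q_1\epsilon))$. From $jq_j\le1$ we get $\log(j/\epsilon)\le g_j+\ell$. The function $g^2/(g+\ell)$ increases in $g\ge0$, and $g_j\ge\Delta/q_1$, where $\Delta/q_1\le1$. So the last entry in the definition of $\alpha_*$ is at least $\Delta^2/(q_1(1+\ell))$. The first two entries are at least $q_1/(1+\ell)$, which is no smaller.
\end{proof}

\subsection{Proofs for Subsection \ref{sec:gauss}}

We use the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} in the following form. Consider vector-valued martingales started at zero whose jumps are bounded by constants tending to zero. If their predictable covariations converge in probability, at each time, to a continuous deterministic function, then they converge weakly to the continuous Gaussian martingale with that covariation.

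\begin{proof}[Proof of Theorem \ref{thm:gauss}]
By compactness, it suffices to consider sequences along which $\alpha\to0$, $\q\to\bar\q$ and $g_j/\sqrt\alpha\to z_j\in[0,\infty]$ for each $j$. Let $\mathcal J=\{j:z_j<\infty\}$. Then $1\in\mathcal J$, and $\bar q_j=\bar q_1$ for $j\in\mathcal J$. By dominated convergence, $V(\q)\to V(\bar\q)$. We must therefore show that $W$ converges in law to
\[
\bar W=\argmin_{j\in\mathcal J}\big\{z_j-\sqrt{V(\bar\q)}\,\zeta_j\big\}.
\]

\emph{The deterministic limit.} Let $\rho$ solve
\[
\dot\rho_j=\bar p_j:=\frac{\bar q_je^{\rho_j}}{\sum_i\bar q_ie^{\rho_i}},\qquad\rho(0)=0.
\]
With $\bar r_j=\bar q_j/\bar q_1$ we have $e^{-\rho_j}\dot\rho_j=\bar r_je^{-\rho_1}\dot\rho_1$. Writing $x=1-e^{-\rho_1(u)}$, we obtain
\[
e^{-\rho_j(u)}=1-\bar r_jx,\qquad u=\sum_j\rho_j(u)=-\sum_j\log(1-\bar r_jx).
\]
In particular $\bar p_j\le\bar p_1$, with equality for $j\in\mathcal J$, and so $\rho_1(u)\ge u/d$. Changing variables from $u$ to $x$ gives
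\begin{equation}\label{eq:V}
\int_0^\infty e^{-2\rho_1(u)}\big(\bar p_1(u)+\sigma^2\big)\,du=V(\bar\q).
\end{equation}

\emph{Fluctuations up to a fixed time.} Fix $t>0$ and put $n=\lfloor t/\gamma\rfloor$. Doob's inequality gives $\max_{k\le n}|N_j(k)|=O_\P(\sqrt\alpha)$. By \eqref{eq:rep}, the vector $(R_j(k))_j$ is an Euler scheme for $\rho$ with a vanishing perturbation of the Lipschitz vector field. By Gr\"onwall's inequality, $\p(\lfloor u/\gamma\rfloor)\to\bar\p(u)$ in probability, uniformly on $[0,t]$.

The conditional covariance matrix of $(\xi_j(k))_j$ is
\[
\alpha^2\big(\sigma^2\mathrm{Id}+\operatorname{diag}(\p(k))-\p(k)\p(k)^\top\big)+O(\alpha^3).
\]
Also $\gamma/\alpha\to1$, and $\bar\p^\top(\e_1-\e_j)=0$ for $j\in\mathcal J$. Hence the processes $\alpha^{-1/2}(N_1-N_j)(\lfloor\cdot/\gamma\rfloor)$, $j\in\mathcal J$, converge jointly to $M_1-M_j$. Here the $M_j$ are independent continuous Gaussian martingales with variance $\int_0^u(\bar p_1+\sigma^2)$ at time $u$.

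Let $j\in\mathcal J$. Since $|p_1-p_j|\le|G_j|$, \eqref{eq:GD} and Gr\"onwall's inequality give $\max_{k\le n}|G_j(k)|=O_\P(\sqrt\alpha)$. Consequently $p_1(k)-p_j(k)=\bar p_1(\gamma k)G_j(k)+o_\P(\sqrt\alpha)$ uniformly in $k\le n$. The solution of a linear integral equation depends continuously on its forcing term. So the processes $\alpha^{-1/2}G_j(\lfloor\cdot/\gamma\rfloor)$ converge jointly to the solutions of $U_j(u)=z_j+\int_0^u\bar p_1U_j+M_1(u)-M_j(u)$. At time $t$,
\[
U_j(t)=e^{\rho_1(t)}\big(z_j+\eta_1(t)-\eta_j(t)\big),\qquad\eta_j(t)=\int_0^te^{-\rho_1}\,dM_j.
\]
For $j\notin\mathcal J$, with probability tending to one we have $\max_{k\le n}|N_1(k)-N_j(k)|\le g_j/2$. Induction in \eqref{eq:GD} then gives $G_j(k)\ge g_j/2$ for $k\le n$. So $G_j(n)/\sqrt\alpha\to\infty$ in probability.

\emph{The remaining time.} Let $W_t$ be the index of the largest coordinate of $\p(n)$, and let $g'$ be the logarithmic ratio of its two largest coordinates. By the above, $W_t$ converges in law to $\argmin_{j\in\mathcal J}\{z_j-\eta_j(t)\}$. Moreover, $g'/\sqrt\alpha$ converges in law to $e^{\rho_1(t)}S_t$, where $S_t$ is the distance between the two smallest of the numbers $z_j-\eta_j(t)$, and $S_t=\infty$ if $\mathcal J=\{1\}$. Theorem \ref{thm:main}, applied at time $n$ with $a=5000Q^2\alpha$, gives
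\[
\P(W\ne W_t\mid\F_n)\le6(1-1/d)^{1/a}+6d\exp\big(-g'^2/(da)\big).
\]
Therefore
\[
\limsup_{\alpha\to0}\P(W\ne W_t)\le6d\;\E\exp\Big(-\frac{e^{2\rho_1(t)}S_t^2}{5000Q^2d}\Big).
\]
As $t\to\infty$, by \eqref{eq:V} the $\eta_j(t)$ converge almost surely to independent centred normal variables of variance $V(\bar\q)>0$. Thus $\argmin_{j\in\mathcal J}\{z_j-\eta_j(t)\}$ converges in law to $\bar W$, and $S_t$ has an almost surely positive limit. Since $\rho_1(t)\to\infty$, the last bound tends to zero. Hence $W$ converges in law to $\bar W$.
\end{proof}

\end{document}
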